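# The Price of Dimension: Minimax Regret, up to Logarithmic Factors, for Context-Adaptive Expert Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tekin, Atan and van der Schaar showed that, under their similarity property, a clinic can learn to match patients to experts with a regret exponent that does not involve the number $D$ of context types. In this paper we determine what the dimension actually costs. We find the minimax regret, up to logarithmic factors, for one clinic with $N$ patients, $K\ge2$ equally costly experts, $D\ge4$ context types, $\alpha$-Hölder marginal accuracies and fixed similarity constants $L>0$ and $Z\ge1$. For arbitrary context distributions the regret per patient is $\min\{1,(KD/N)^{\alpha/(1+2\alpha)}\}$. If each context type is uniformly distributed, with any dependence between types, it is $\min\{1,(K\min\{K,D\}/N)^{\alpha/(1+2\alpha)},(K/N)^{\alpha/(1+3\alpha)}\}$. Thus, with uniform marginals and no sparsity assumption, context types beyond the $K$th cost only a logarithm, and exploring and then committing is optimal when both $K$ and $D$ are large. The saturation at $D=K$ disappears if the similarity property holds only up to a fixed factor $1\pm\eta$. We give the rate for every $\eta\in[0,1]$.**

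***Index Terms*—Expert selection, contextual bandits, minimax regret, high-dimensional contexts, lower bounds.**

## I. Introduction

A health record can have more entries than a clinic has patients. A guarantee for assigning patients to experts should therefore say how it depends on the number $D$ of entries. The LEX algorithm of [1] estimates each expert's accuracy conditionally on one entry at a time, and it scores the expert by the largest of these *marginal accuracies*. A *similarity property* links differences in score to differences in true accuracy. The resulting regret exponent is free of $D$, but the constant in front of it grows polynomially with $D$.

We ask how far this guarantee can be improved when $D$ and the number $K$ of experts may grow with the number $N$ of patients. The answer rests on a feature particular to the model of [1]. The scores are averages of the true accuracies, while the differences of true accuracies are determined by the scores. The unknowns therefore solve a fixed-point equation.

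Our results concern one clinic with equal costs, and they are tight up to logarithmic factors. The first three contributions assume that each context type is uniformly distributed, as happens when entries are recorded as percentiles.

(i) We show that the fixed-point equation reduces any assignment history to a list of candidate models whose log-size is linear in $K$ and only logarithmic in $D$. This replaces $D$ by $\min\{K,D\}$ in the regret.

(ii) We construct exact solutions of the equation that give a matching lower bound. In high dimension they force a factor $K^2$ where contextual bandit rates usually have $K$. For large $K$ they show that no algorithm improves on exploring and then committing.

(iii) We determine how the rate deteriorates when the similarity property holds only approximately.

(iv) We show that polynomial dependence on $D$ is unavoidable when nothing is assumed about the context distribution.

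Section II reviews earlier work, and Section III states the problem. Section IV contains the algorithms, the hard instances and the main theorem. Section V gives extensions, Section VI evaluates the rates, and Section VII concludes. The lemmas are proved in Appendix A.

## II. Related Work

We discuss work on nonparametric contextual bandits first, and then the sources of our techniques.

### A. Nonparametric contextual bandits and relevance

For a fixed number of actions and rewards that are $\alpha$-Hölder in all $D$ coordinates, the minimax regret exponent is $(\alpha+D)/(2\alpha+D)$ [2], [3]. Faster rates are known when rewards depend on a few relevant coordinates [4], [5], on a single index [6], or on a few features from an infinite dictionary [7]. The model of [1] makes none of these assumptions, and every coordinate may affect every expert.

LEX has exponent $(2+\alpha+\sqrt{9\alpha^2+8\alpha})/(2+3\alpha+\sqrt{9\alpha^2+8\alpha})$, and [1] gives no lower bound. For fixed $K$ and $D$, our rates reduce to the one-dimensional exponent $(1+\alpha)/(1+2\alpha)$. That case needs only the routine device of running Exp4 [8] on discretized policies, as in [5, App. C]. Our contribution is the joint dependence on $N$, $K$, $D$ and $\eta$. Table I gives a comparison.

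**TABLE I. Regret for $\alpha=1$, with logarithms and the trivial bound $N$ omitted.**

| | Contexts | Similarity | Regret | Lower bound |
|---|---|---|---|---|
| LEX [1] | arbitrary | exact | $N^{0.781}$ for fixed $K,D$ | no |
| Theorem 2 | arbitrary | any $\eta$ | $(KD)^{1/3}N^{2/3}$ | yes |
| Theorem 1 | uniform marginals | exact | $\min\{(K\min\{K,D\})^{1/3}N^{2/3},\,K^{1/4}N^{3/4}\}$ | yes |
| Theorem 1 | uniform marginals | fixed $\eta>0$ | $\min\{(KD)^{1/3}N^{2/3},\,K^{1/4}N^{3/4}\}$ | yes |

### B. Costly information and covering arguments

The closest precedent for our lower bound is due to Hao, Lattimore and Wang [9]. They used informative but costly actions to show that exploring and then committing is optimal for sparse linear bandits in the data-poor regime. We borrow this principle. The difficulty here is that the marginal accuracies cannot be chosen freely: they must be the conditional expectations of the accuracies that they determine. The final change-of-measure step is of the standard kind [8], [10].

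Our upper bound uses Maurey's sampling argument [11]. We iterate one fixed cover over dyadic scales, an idea used to bound the dimension of attractors of smoothing maps [12].

## III. Problem Formulation

### A. Contexts, experts and accuracies

We use the model of [1] with one clinic, experts $f\in[K]:=\{1,\dots,K\}$ and zero costs. Patient $n$ has a context $X_n\in[0,1]^D$, drawn independently from an unknown distribution $H$. The clinic sees $X_n$, selects an expert $f_n$, and learns whether the diagnosis was correct ($r_n=1$) or not ($r_n=0$). Given the past, $X_n$ and $f_n$, the mean of $r_n$ is the *accuracy* $\pi_{f_n}(X_n)$.

In [1] the clinic also sees the true health state. In our lower bounds this state can be taken to be a fair coin, independent of the context and of whether the expert is correct (experts may see data beyond the context [1, footnote 4]). It then carries no information.

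The *marginal accuracy* $\pi_f^d:[0,1]\to[0,1]$ is a version of $\mathrm E[\pi_f(X)\mid X^d=\cdot\,]$. The *score* of $f$ is $m_f(x):=\max_d\pi_f^d(x^d)$. Let $f^*(x)$ be the first expert with the highest score, and put
$$\Gamma_f(x):=m_{f^*(x)}(x)-m_f(x),\qquad \Delta_f(x):=\pi_{f^*(x)}(x)-\pi_f(x).$$
Throughout, $\alpha\in(0,1]$, $L>0$ and $Z\ge1$ are fixed.

*Definition 1:* **Similarity with slack $\eta\in[0,1]$.** For all $f$, $d$, $x\in[0,1]^D$ and $t,t'\in[0,1]$,
$$|\pi_f^d(t)-\pi_f^d(t')|\le L|t-t'|^\alpha, \tag{S1}$$
$$|\Delta_f(x)-Z\Gamma_f(x)|\le\eta Z\Gamma_f(x). \tag{S2}$$

The case $\eta=0$ is exactly the similarity property of [1, Definition 1]. That definition requires $\pi_f-\pi_{f'}\le Z(m_f-m_{f'})$ for every ordered pair of experts, which is equivalent to
$$\pi_f-\pi_{f'}=Z(m_f-m_{f'}). \tag{1}$$
Assuming $Z\ge1$ loses nothing in this case. Indeed, (1) gives $\|\pi_f-\pi_{f'}\|\le Z\|\pi_f-\pi_{f'}\|$ in $L^\infty(H)$, so all experts coincide if $Z<1$.

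We say that $H$ has *uniform marginals* if each $X^d$ is uniform on $[0,1]$. The coordinates may be dependent in any way.

### B. The minimax regret

As in [1], the regret is $R(N):=\mathrm E\sum_{n\le N}\Delta_{f_n}(X_n)$. By (S2), every term lies in $[0,1]$. Let $R^{\rm all}_\eta$ be the infimum over algorithms of the supremum of $R(N)$ over instances satisfying Definition 1. Let $R^{\rm unif}_\eta$ be the same quantity for instances with uniform marginals. Algorithms may know $N,K,D,\alpha,L,Z$ and $\eta$. Our lower bounds hold even if they know $H$.

The rates are built from
$$\varepsilon_1:=\Big(\frac{KD}{N}\Big)^{\frac{\alpha}{1+2\alpha}},\quad \varepsilon_2:=\Big(\frac{K}{N}\Big)^{\frac{\alpha}{1+3\alpha}},\quad \varepsilon_3:=\max\Big\{\Big(\frac{K^2}{N}\Big)^{\frac{\alpha}{1+2\alpha}},\Big(\frac{\eta^2K^2}{N}\Big)^{\frac{\alpha}{1+4\alpha}}\Big\}.$$
Put $\varepsilon^*:=\min\{1,\varepsilon_1,\varepsilon_2,\varepsilon_3\}$ and $\Lambda:=\log(4NKD)$. Logarithms are natural, and $\mathrm I(\cdot)$ is the indicator function. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\alpha$, $L$ and $Z$.

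## IV. Learning with Many Context Types

### A. The LAS algorithm

For an integer $S\ge1$, write $\delta:=S^{-\alpha}$ and divide $[0,1]$ into $S$ equal intervals. A *cell* is a set $C=\{x:x^d\in I\}$, where $I$ is one of these intervals. There are $DS$ cells.

A *table* $u$ assigns a real number $u_{f,C}$ to each expert and cell. Its scores are $m^u_f(x):=\max_{C\ni x}u_{f,C}$. A *greedy policy* for $u$ selects a maximizer of $m^u_f(x)$. The *true table* $u^*$ holds the averages of $\pi_f^d$ over the intervals. With uniform marginals, $u^*_{f,C}=\mathrm E[\pi_f(X)\mid X\in C]$.

Given $n$ patients and $e\in\mathbb R^n$, define
$$(Te)_C:=\frac Sn\sum_{i\le n}\mathrm I(X_i\in C)\,e_i,\qquad \Phi(u)_f:=T\Big(r_i+Z\big(m^u_f(X_i)-m^u_{f_i}(X_i)\big)\Big)_{i\le n}.$$
The map $\Phi$ uses (1) to impute the rewards of expert $f$ from those of the experts actually selected. Set
$$A:=2Z(1+L+\eta/\delta),\qquad h:=\lceil96A^2S\log(4DS)\rceil.$$
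Let $\mathcal N$ consist of the at most $(2n)^h$ vectors
$$\Big(\frac Sh\sum_{l\le h}s_l\,\mathrm I(X_{i_l}\in C)\Big)_C,\qquad s_l\in\{\pm1\},\ i_l\in[n].$$

To *tune to* $\varepsilon$ means to take $S=\lfloor(4\Lambda\varepsilon)^{-1/\alpha}\rfloor$, so that $4\Lambda\varepsilon\le\delta\le8\Lambda\varepsilon$. If $4\Lambda\varepsilon\ge1$, the patients concerned are assigned arbitrarily instead. We call the following algorithm *List And Select* (LAS).

> Assign patient 1 arbitrarily. For $n=1,2,4,\dots$ with $n<N$:
>
> 1. Tune to $\varepsilon_3(n)$, which is $\varepsilon_3$ with $n$ in place of $N$. Form $\Phi$ and $\mathcal N$ from patients $1,\dots,n$.
> 2. Set $\mathcal U_0:=\{0\}$. For $0\le l<\lceil\log_2(1/\delta)\rceil$, set
> $$\mathcal U_{l+1}:=\big\{(\Phi(u)_f+A2^{-l}g_f)_{f\in[K]}:\ u\in\mathcal U_l,\ g_1,\dots,g_K\in\mathcal N\big\}.$$
> 3. Let $\mathcal U$ be the last list. Assign patients $n+1,\dots,2n$ by Exp4, run on one greedy policy for each table in $\mathcal U$.

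LEX discards the outcomes of its exploitation steps, because they would bias the marginal estimates. LAS uses all outcomes, but it asks of them only a list that contains a good table.

### B. Analysis of the regret

*Lemma 1:* **Regret of two standard methods.** Under Definition 1, Exp4 on decision lists has $R(N)\lesssim\Lambda N\varepsilon_1$ for every $H$. With uniform marginals, exploring and then committing has $R(N)\lesssim\Lambda N\varepsilon_2$.

*Proof:* See Appendix A-B. ∎

*Lemma 2:* **A short list from any history.** Assume Definition 1 and uniform marginals. Let $S\le n\le N$, and let the first $n$ patients be assigned by any algorithm. Then the list built in step 2 satisfies
$$\log|\mathcal U|\lesssim KS(1+\eta^2/\delta^2)\Lambda^3.$$
With probability at least $1-2(K+1)DS\,e^{-n\delta^2/(160S)}$, some $u\in\mathcal U$ has $\|u-u^*\|_\infty\le\delta$.

*Proof:* See Appendix A-C. ∎

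Lemma 2 applies even if only one expert has ever been consulted.

*Lemma 3:* **Regret of LAS.** Under Definition 1 and uniform marginals, LAS has $R(N)\lesssim\Lambda N\varepsilon_3$.

*Proof:* See Appendix A-D. ∎

### C. Hard instances

We first solve (S2) on a finite population, and then embed many copies of the solution in $[0,1]^D$.

Fix integers $S\ge1$, $Q\ge1$ and $2\le B\le K$ with $J:=QB\le D-2$. Put $\delta:=S^{-\alpha}$ and $w:=1/(5Z)$. The elements of $\mathcal J:=[Q]\times[B]$ are called *targets*. A *state* is a vector $\theta\in\{0,\dots,B\}^Q$. It *favors* the target $(q,b)$ if $\theta_q=b$.

A *template* consists of the following data:

- a finite set $\Sigma$ of patient *kinds*, with a probability distribution $\nu$;
- $J+2$ partitions of $\Sigma$, whose parts are called *classes*;
- a *profile* $p=p_{a,\sigma,\theta}:\Sigma\to\mathbb R$ for each amplitude $a\in[0,\delta]$, sign $\sigma\in\{\pm1\}$ and state $\theta$.

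Let $\bar p(C)$ be the $\nu$-average of $p$ over a class $C$, and let $Mp(s):=\max_{C\ni s}\bar p(C)$.

*Definition 2:* **Admissible template.** A template is admissible if the following hold.

- **(T1)** Each profile is bounded by 55 in absolute value, is affine in $a$, and does not depend on $\theta$ when $a=0$. The slope of each $\bar p(C)$ in $a$ lies in $[-1,1]$. Kinds that no partition separates have equal values.
- **(T2)** Each target $j$ is a kind of mass $w/J$, and $p(j)=y+\gamma a\,\mathrm I(\theta\text{ favors }j)$. Here $y$ depends only on $a$, and $\gamma\in[1/12,1/4]$ is a constant.
- **(T3)** There are sets $\Sigma_{+1},\Sigma_{-1}$ of *costly* kinds, possibly empty, with two properties. First, changing $\theta_q$ from $0$ to $b$ changes $p$ by at most $2a$, and only at $(q,b)$ and on $\Sigma_\sigma$. Second, on $\Sigma_\sigma$ every profile of sign $\sigma$ is at least 1 below every profile of sign $-\sigma$.
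- **(T4)** For any family of profiles with a common amplitude in which both signs occur, (S2) holds at every kind, with $p$ and $Mp$ in place of $\pi_f$ and $m_f$.

In particular, (T4) holds with $\eta=0$ at any kind where $p-ZMp$ does not depend on $(\sigma,\theta)$.

**From a template to an instance.** Assign the partitions to the first $J+2$ coordinates, and repeat the first partition in the remaining coordinates. For each coordinate, divide $[0,1]$ into intervals $I_C$, one for each class. Let $\beta$ be the smallest length used.

To generate a patient, draw a kind $s\sim\nu$ and an independent uniform *position* $t\in(0,1)$. Let $X^d$ be the point at relative position $t$ in the interval of the class containing $s$. If every $I_C$ has length $\nu(C)$, then $H$ has uniform marginals.

Let $\psi(t):=\min\{1,4t,4(1-t)\}$. Divide $[1/4,3/4]$ into $S$ equal *bins*. Put $a(t):=\delta\psi(t')$ when $t$ has relative position $t'$ in a bin, and $a(t):=0$ outside the bins. Give each expert a known sign $\sigma_f$, using both signs, and an unknown state $\theta_{f,k}$ in each bin $k$. For the context $x$ generated by $(s,t)$, set
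$$\pi_f(x):=\tfrac12+\lambda\psi(t)\,p_{a(t),\sigma_f,\theta_{f,k}}(s),\qquad 0<\lambda\le\frac{\beta\min\{L,1/Z\}}{1000}, \tag{2}$$
where $k$ is the bin of $t$. Outside the bins the state is immaterial. Formula (2) determines the marginal accuracies. On the $H$-null set of all other contexts, set $\pi_f(x):=\frac12+Z(m_f(x)-\frac12)$.

*Lemma 4:* **Validity of the instances.** For an admissible template and any states, the instance satisfies Definition 1, and all accuracies lie in $[1/4,3/4]$.

*Proof:* See Appendix A-E. ∎

*Lemma 5:* **Regret on the instances.** Take an admissible template with $N\delta^2\le4KSJ$. If it has costly kinds, assume also $N\delta^3\le KS$. Then every algorithm has $R(N)\gtrsim\lambda N\delta$ for some choice of states.

*Proof:* See Appendix A-F. ∎

For uniform marginals we need a template with many targets in which every class has large mass. A target has mass only $w/J$, so it cannot raise the average of such a class enough by itself. We therefore let the expert's accuracy on a large population spell out a codeword for its state. Averaging over a class decodes the word and raises the score at the favored targets. The expert performs poorly on that population, so the clinic must pay to read the word.

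**The code.** We use a finite set $\mathcal I$ with the uniform distribution, mean-zero functions $\chi_j:\mathcal I\to\{\pm1\}$ for $j\in\mathcal J$, functions $G_\theta:\mathcal I\to\mathbb R$, and a threshold $\tau$. Define $\gamma$ by
$$\frac1{8\gamma}=1+\frac1{2Z}+\frac1{ZJ}-\frac1J. \tag{3}$$
The right side lies in $[1/2,3/2]$, so $\gamma\in[1/12,1/4]$.

*Case $Q=1$.* Identify $\mathcal J$ with $[B]$, and let $\ell:=\lceil16\log B\rceil$. Choose $\omega_1,\dots,\omega_B\in\{\pm1\}^\ell$ with pairwise inner products at most $\ell/2$. Such vectors exist, because a random pair fails with probability at most $e^{-\ell/8}\le B^{-2}$. Put
$$\mathcal I:=[\ell]\times\{\pm1\},\qquad\chi_j(l,\pm1):=\pm\omega_j(l),\qquad\tau:=1/2.$$
Let $G_\theta:=\chi_\theta$ for $\theta\ne0$, and let $G_0$ be the constant $2\gamma/B$.

*Case $Q\ge2$.* Let $\mathcal I:=\{\pm1\}^{\mathcal J}$, let $\chi_j$ be the coordinates, and put $\tau:=0$. Let $\mathrm E'$ denote the average over auxiliary independent uniform signs $\chi_{(q,0)}$, $q\in[Q]$. Set
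$$G_\theta:=\frac{\sqrt Q}{2\kappa}\,\mathrm E'\sin\Big(\frac1{\sqrt Q}\sum_{q\le Q}\chi_{(q,\theta_q)}\Big),\qquad\kappa:=\sqrt Q\,\sin(Q^{-1/2})\cos^{Q-1}(Q^{-1/2}).$$

**The coded template.** Put $y:=-3-\gamma a/B$. The kinds and profiles are listed in Table II. The mass in each row is shared equally among its kinds. Twins are omitted when $Z=1$.

**TABLE II. Kinds and profiles of the coded template.**

| Kinds | Total mass | Value of $p_{a,\sigma,\theta}$ |
|---|---|---|
| code kinds $(v,i)\in\{\pm1\}\times\mathcal I$ | $w$ | $3-\sigma v+a\,\mathrm I(v=\sigma)G_\theta(i)$ |
| twins $(v,i)'$ | $1/5-w$ | $3$ |
| targets $j\in\mathcal J$ | $w$ | $y+\gamma a\,\mathrm I(\theta\text{ favors }j)$ |
| $\mathsf o$ | $1/5$ | $-(3/2+a\tau/4+y/J)/Z$ |
| $\mathsf{lo}$ | $1/5$ | $-25$ |
| $\mathsf{hi}$ | $2/5-w$ | $55$ |

The partitions are as follows.

1. The first consists of the set $U$ of all code kinds and targets, and its complement $U^c$.
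2. The second consists of the *code classes*, $\{\mathsf{hi}\}$, and the remainder. If $Q=1$, the code classes are the pairs $\{(v,i),(v,i)'\}$. If $Q\ge2$, there is one code class for each $v$, namely the union of these pairs over $i$.
3. For each target $j$ there is a partition into $C_j:=\{(v,i):\chi_j(i)=1\}\cup\{j,\mathsf o\}$, $\{\mathsf{hi}\}$, and the remainder.

*Lemma 6:* **Admissibility of the coded template.** If $Q=1$, or if $\delta\sqrt Q\le\eta$, the coded template is admissible. Every class has mass $\gtrsim1/\log B$.

*Proof:* See Appendix A-G. ∎

### D. The minimax regret with uniform marginals

The upper and lower bounds now fit together.

*Theorem 1:* **Minimax regret with uniform marginals.** For all $N\ge1$, $K\ge2$, $D\ge4$ and $\eta\in[0,1]$,
$$\frac{N\varepsilon^*}{\log\min\{K,D\}}\ \lesssim\ R^{\rm unif}_\eta\ \lesssim\ N\varepsilon^*\log(4NKD).$$

*Proof:* For the upper bound, run whichever algorithm in Lemmas 1 and 3 has the smallest guarantee, and note that $R(N)\le N$.

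For the lower bound, take $S:=\lceil(\varepsilon^*)^{-1/\alpha}\rceil$, so that $\varepsilon^*/2\le\delta\le\varepsilon^*$. Since $\delta^{1/\alpha}=1/S$, the inequalities $\delta\le\varepsilon_1$, $\delta\le\varepsilon_2$ and $\delta\le\varepsilon_3$ read
$$N\delta^2\le KSD,\qquad N\delta^3\le KS,\qquad N\delta^2\le K^2S\max\{1,\eta^2/\delta^2\}. \tag{4}$$
Choose
$$B:=\min\{K,D-2\},\qquad Q:=\max\big\{1,\big\lfloor\min\{(D-2)/B,\ \eta^2/\delta^2\}\big\rfloor\big\}.$$
Then $J\le D-2$, and $Q\ge2$ implies $\delta\sqrt Q\le\eta$. Hence Lemma 6 applies.

If $B=D-2$, then $J\ge D/2$. Otherwise $B=K$ and $Q\ge\frac12\min\{(D-2)/K,\max\{1,\eta^2/\delta^2\}\}$. In both cases
$$4J\ge\min\big\{D,\ K\max\{1,\eta^2/\delta^2\}\big\}.$$
Together with (4), this gives both hypotheses of Lemma 5.

Give each interval $I_C$ the length $\nu(C)$, and take the largest $\lambda$ allowed in (2). The marginals are then uniform, and $\lambda\gtrsim1/\log B$. Lemmas 4 and 5 give $R^{\rm unif}_\eta\gtrsim N\delta/\log B$. ∎

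*Corollary 1:* **Exact and approximate similarity.** Let $K\ge2$ and $D\ge4$. Up to the logarithmic factors of Theorem 1, the similarity property of [1] gives
$$\frac{R_0^{\rm unif}}N\asymp\min\Big\{1,\ \Big(\frac{K\min\{K,D\}}N\Big)^{\frac\alpha{1+2\alpha}},\ \Big(\frac KN\Big)^{\frac\alpha{1+3\alpha}}\Big\}.$$
For any fixed $\eta\in(0,1]$, the same formula holds for $R_\eta^{\rm unif}$ with $D$ in place of $\min\{K,D\}$, and with constants that also depend on $\eta$.

*Proof:* The first claim is Theorem 1 with $\eta=0$. For the second, note that $\varepsilon_3\ge\eta^{2\alpha/(1+4\alpha)}\min\{1,\varepsilon_2\}$. ∎

*Remark 1:* The analysis in [1, Lemma 6] uses the comparison of accuracies with scores only in the one-sided form $\Delta_f\le Z'\Gamma_f$. Suppose this replaces (S2), for a fixed $Z'>1$. With uniform marginals, the minimax regret is then $N\min\{1,\varepsilon_1,\varepsilon_2\}$ up to logarithmic factors. The proof of Lemma 1 needs only the one-sided form, and the lower bound is Corollary 1 with $Z=1$ and $\eta=\min\{1,Z'-1\}$. Thus, in high dimension, the assumption stated in [1] and the one used there have different minimax rates.

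## V. Discussion and Extensions

### A. Arbitrary context distributions

The model of [1] places no restriction on $H$. Rare values of a coordinate can then occupy a long interval, and no code is needed.

*Theorem 2:* **Minimax regret with arbitrary contexts.** For all $N\ge1$, $K\ge2$, $D\ge4$ and $\eta\in[0,1]$,
$$N\min\{1,\varepsilon_1\}\ \lesssim\ R^{\rm all}_\eta\ \lesssim\ N\min\{1,\varepsilon_1\}\log(4NKD).$$

*Proof:* The upper bound follows from Lemma 1. For the lower bound, take $S:=\lceil\min\{1,\varepsilon_1\}^{-1/\alpha}\rceil$, $B:=\min\{K,D-2\}$ and $Q:=\lfloor(D-2)/B\rfloor$. Then $4J\ge D$, so $N\delta^2\le4KSJ$. Use the following kinds:

- targets $j$, of total mass $w$, with value $(a/4)\,\mathrm I(\theta\text{ favors }j)$;
- twins $j'$, of total mass $1/5-w$ shared equally, with value $0$;
- $\mathsf{lo}_1$ and $\mathsf{lo}_2$, each of mass $1/5$, with value $-25$;
- $\mathsf{hi}$, of mass $2/5$, with value $55$.

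For $i=1,2$, partition $i$ consists of $F_i:=\{\mathsf{hi},\mathsf{lo}_i\}\cup\{\text{twins}\}$ and the remainder. For each target $j$, there is a partition into $\{j,j'\}$, $\{\mathsf{hi}\}$ and the remainder.

All remainders have negative averages. The class $\{j,j'\}$ has average $p(j)/Z\in[0,1/4]$. The classes $F_i$ have a common constant average in $[17,55]$. Hence $Mp(j)=p(j)/Z$ at the targets, while $p$ and $Mp$ do not depend on $(a,\sigma,\theta)$ at any other kind. This proves (T4) with $\eta=0$. Conditions (T1)–(T3) are immediate, with no costly kinds.

Use intervals of equal length within each coordinate, so that $\beta=1/3$. Lemmas 4 and 5, with the largest allowed $\lambda$, complete the proof. ∎

In particular, the regret can be linear once $KD\ge N$. The logarithmic dependence on $D$ in Theorem 1 therefore requires some assumption on $H$.

### B. Contexts of the experts

In [1, Sec. V-A], each expert has a known context $z(f)$, and
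$$|\pi_f^d-\pi_{f'}^d|\le L_e\|z(f)-z(f')\|^{\alpha_e}. \tag{5}$$
Assume $z(f)\in[0,1]^{d_e}$, $L_e>0$ and $\alpha_e\in(0,1]$. Put $\zeta:=d_e/\alpha_e\ge1$.

*Corollary 2:* **Large pools of similar experts.** Assume $\eta=0$, uniform marginals, $D\ge4$ and (5). For the worst finite pool of experts, the minimax regret is $N\varepsilon$, where
$$\varepsilon:=\min\big\{(D/N)^{1/(2+1/\alpha+\zeta)},\ N^{-1/(3+1/\alpha+\zeta)}\big\}.$$
This holds up to factors logarithmic in $ND$ and constants that may also depend on $d_e,\alpha_e,L_e$.

*Proof:* If $K\asymp\varepsilon^{-\zeta}$, then $\min\{\varepsilon_1,\varepsilon_2\}\asymp\varepsilon$. Also $K^2/N\gtrsim\varepsilon^{-\zeta-1}/N\ge\varepsilon^{2+1/\alpha}$, so $\varepsilon^*\asymp\varepsilon$.

For the upper bound, keep one expert from each occupied cube of a grid of side $\varepsilon^{1/\alpha_e}$. This leaves $O(\varepsilon^{-\zeta})$ experts, preserves (1), and loses $O(\varepsilon)$ per patient. Apply Lemma 1.

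For the lower bound, use the instances of Theorem 1 with $K\asymp\varepsilon^{-\zeta}$. Place the experts at mutual distances $\gtrsim\varepsilon^{1/\alpha_e}$, with the two signs in opposite thirds of the cube. By (T1), marginal accuracies differ by at most $2\lambda\delta$ for equal signs, and by at most $110\lambda$ otherwise. Reducing $\lambda$ by a constant factor gives (5). ∎

### C. Scope of the results

One clinic with zero costs is a special case of [1], so our lower bounds limit any guarantee for the full model. The upper bounds extend to several clinics if costs are equal and a referral can name the expert, with $K$ the total number of experts. We do not treat referrals in which the receiving clinic chooses the expert.

The two algorithms based on Exp4 take exponential time. Exploring and then committing takes polynomial time.

## VI. Illustrative Results

Table III evaluates Theorem 1 for Lipschitz marginal accuracies. The first three rows vary the number of experts under exact similarity. The last three fix two experts and vary the slack.

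**TABLE III. Minimax regret for $\alpha=1$ and uniform marginals, with logarithms omitted.**

| Slack | Experts and dimension | Regret | Attained by |
|---|---|---|---|
| $\eta=0$ | $D\le K\le N^{1/5}$ | $(KD)^{1/3}N^{2/3}$ | decision lists |
| $\eta=0$ | $K\le N^{1/5}$, $D\ge K$ | $K^{2/3}N^{2/3}$ | LAS |
| $\eta=0$ | $N^{1/5}\le K\le N$, $D\ge N^{1/5}$ | $K^{1/4}N^{3/4}$ | explore, then commit |
| $\eta\le N^{-1/3}$ | $K=2$, $D\ge N^{1/4}$ | $N^{2/3}$ | LAS |
| $N^{-1/3}\le\eta\le N^{-1/8}$ | $K=2$, $D\ge N^{1/4}$ | $\eta^{2/5}N^{4/5}$ | LAS |
| $\eta\ge N^{-1/8}$ | $K=2$, $D\ge N^{1/4}$ | $N^{3/4}$ | explore, then commit |

With two experts and exact similarity, $N^{100}$ context types give the same exponent as a single type. A relative error of $N^{-1/8}$ in the similarity property raises that exponent from $2/3$ to $3/4$.

## VII. Conclusion

We determined the minimax regret of the single-clinic, equal-cost model of [1], up to logarithmic factors, jointly in the numbers of patients, experts and context types. For arbitrary context distributions, the dimension has a polynomial price. With uniform marginals and exact similarity, that price stops growing, apart from a logarithm, once $D$ reaches $K$. Slack in the similarity property postpones this saturation by the amount given in Theorem 1. We have not determined the sharp logarithmic factors or the dependence on $Z$.

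## Appendix A: Proofs of the Lemmas

### A. Preliminaries

We use two published results.

*Exp4* ([8]; [10, Theorem 18.1]). For $K$ actions, rewards in $[0,1]$, $n$ rounds and a finite set $\Pi$ of policies, the expected regret of Exp4 relative to any policy in $\Pi$ is at most $\sqrt{2nK\log|\Pi|}$.

*The Bernstein–Freedman inequality* [13]. Suppose $n$ martingale differences are bounded by $b$ in absolute value and have conditional variances at most $V$. Then their average exceeds $z$ in absolute value with probability at most $2\exp(-nz^2/(2V+2bz/3))$.

We also record two facts about tables. First, suppose $\|u-u^*\|_\infty\le\rho$. By (S1),
$$|m_f^u-m_f|\le\rho+L\delta. \tag{A.1}$$
So the expert $f$ selected at $x$ by a greedy policy for $u$ satisfies
$$\Delta_f(x)\le2Z\Gamma_f(x)\le4Z(\rho+L\delta). \tag{A.2}$$

Second, assume uniform marginals and consider $n$ consecutive patients. Let $Y_i\in[-2,2]$ be determined by the history up to patient $i$. Suppose its conditional mean, given the earlier history, $X_i$ and $f_i$, is $\phi(X_i)$ for a fixed function $\phi$ with values in $[0,1]$. The variables $S\,\mathrm I(X_i\in C)Y_i-\mathrm E[\phi(X)\mid X\in C]$ are martingale differences. They are bounded by $3S$ and have conditional variances at most $4S$. Hence
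$$\mathrm P\Big(\max_C\big|(TY)_C-\mathrm E[\phi(X)\mid X\in C]\big|>\delta/4\Big)\le2DS\,e^{-n\delta^2/(160S)}. \tag{A.3}$$

Finally, if tuning to $\varepsilon$ gives $4\Lambda\varepsilon\ge1$, the regret per patient is trivially at most $4\Lambda\varepsilon$. We omit this case below.

### B. Proof of Lemma 1

Tune to $\varepsilon_1$. Then $N\delta^2/S\ge(4\Lambda)^3KD$, and in particular $S\le N$. A *decision list* orders the cells, labels each with an expert, and selects the label of the first cell containing $x$. There are at most $(KDS)^{DS}\le e^{DS\Lambda}$ such lists.

Ordering the cells by decreasing $\max_fu^*_{f,C}$ and labeling each with a maximizer gives a greedy policy for $u^*$. By (A.2) and the Exp4 bound,
$$R(N)\le4ZLN\delta+\sqrt{2NKDS\Lambda}\lesssim N\delta\lesssim\Lambda N\varepsilon_1.$$

For the second claim, tune to $\varepsilon_2$. Then $N\delta^3/S\ge(4\Lambda)^4K$, and again $S\le N$. Assign $n:=\lceil320\Lambda S/\delta^2\rceil$ consecutive patients to each expert, stopping if the patients run out. Let $u_f$ be $T$ applied to the rewards in the block of expert $f$. Afterwards, act greedily for $u$.

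By (A.3), $\|u-u^*\|_\infty\le\delta$ except with probability $2KDSe^{-2\Lambda}\le1/N$. Therefore
$$R(N)\le Kn+4Z(1+L)N\delta+1\lesssim N\delta\lesssim\Lambda N\varepsilon_2.\qquad∎$$

### C. Proof of Lemma 2

Each iteration multiplies the size of the list by at most $(2n)^{hK}$. Hence
$$\log|\mathcal U|\le\lceil\log_2(1/\delta)\rceil\,hK\log(2n),$$
which gives the size bound.

Put $Y_{f,i}:=r_i+\pi_f(X_i)-\pi_{f_i}(X_i)$. Its conditional mean is $\pi_f(X_i)$, whichever expert was selected. Apply (A.3) to each $Y_f$ and to the constant vector $\mathbf 1$. With the stated probability,
$$\|TY_f-u_f^*\|_\infty\le\delta/4\ \text{ for all }f,\qquad\|T\mathbf 1\|_\infty\le2. \tag{A.4}$$
Fix a history satisfying (A.4).

*Step 1: for every $e\in[-1,1]^n$, some $g\in\mathcal N$ has $\|Te-g\|_\infty\le1/(4A)$.*

Draw $h$ independent pairs $(i_l,s_l)$, where $i_l$ is uniform on $[n]$ and $s_l\in\{\pm1\}$ has conditional mean $e_{i_l}$. For each cell, the variable $Ss_l\mathrm I(X_{i_l}\in C)$ has mean $(Te)_C$. Its second moment is $S(T\mathbf 1)_C\le2S$, and it deviates from its mean by at most $2S$. By Bernstein's inequality and a union bound, the resulting $g\in\mathcal N$ fails with probability at most
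$$2DS\exp\big(-h/(96A^2S)\big)\le1/2.$$
So a suitable $g$ exists.

*Step 2: each $\mathcal U_l$ contains a table within $2^{-l}$ of $u^*$.*

This holds for $l=0$. Suppose $u\in\mathcal U_l$ is within $\rho:=2^{-l}$ of $u^*$, where $l<\lceil\log_2(1/\delta)\rceil$. Then $\rho\ge\delta$. We have $TY_f-\Phi(u)_f=Te_f$, where
$$e_{f,i}:=\pi_f(X_i)-\pi_{f_i}(X_i)-Z\big(m^u_f(X_i)-m^u_{f_i}(X_i)\big).$$
By (S2) and $\Gamma_f\le1$, we have $|\pi_f-\pi_{f'}-Z(m_f-m_{f'})|\le2\eta Z$ for all $f,f'$. With (A.1), this gives
$$|e_{f,i}|\le2\eta Z+2Z(\rho+L\delta)\le A\rho.$$
Step 1, applied to $e_f/(A\rho)$, provides $g_f\in\mathcal N$ with $\|Te_f-A\rho g_f\|_\infty\le\rho/4$. By (A.4), the table $(\Phi(u)_f+A\rho g_f)_f\in\mathcal U_{l+1}$ is within $\rho/4+\delta/4\le\rho/2$ of $u^*$.

For the last list we have $2^{-l}\le\delta$, as required. ∎

### D. Proof of Lemma 3

Consider the epoch that follows patient $n$. Tuning to $\varepsilon_3(n)$ gives
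$$n\delta^2/S\ge(4\Lambda)^3K^2\max\{1,\eta^2/\delta^2\}.$$
Thus $S\le n$, and Lemma 2 gives $K\log|\mathcal U|\lesssim n\delta^2$. Its failure probability is at most $\exp(\Lambda-1.6\Lambda^3)\le1/N$.

The list is fixed before the epoch starts. By (A.2) and the Exp4 bound, the expected regret in the epoch is at most
$$4Z(1+L)n\delta+\sqrt{2nK\log|\mathcal U|}+1\lesssim n\delta\lesssim\Lambda n\,\varepsilon_3(n).$$
Since $\Delta_f\ge0$, this also bounds a truncated last epoch. The function $n\varepsilon_3(n)$ is the maximum of two power functions of $n$ with exponents at least $2/3$. Summing over $n=1,2,4,\dots<N$ therefore gives $R(N)\lesssim\Lambda N\varepsilon_3$. ∎

### E. Proof of Lemma 4

A generated context determines $t$ and all classes containing $s$. So (2) is well defined, by (T1).

Conditionally on $X^d$ having relative position $t$ in $I_C$, the kind has distribution $\nu(\cdot\mid C)$. Since $\psi=1$ on the bins, the marginal accuracy at that point is
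$$\tfrac12+\lambda\psi(t)\bar p(C)=\tfrac12+\lambda\big(p_0\psi(t)+p_1(t)a(t)\big). \tag{A.5}$$
Here $p_0\in[-55,55]$ does not depend on $t$, and $p_1(t)\in[-1,1]$ is constant on each bin.

The function $p_0\psi$ is 220-Lipschitz. The function $p_1a$ vanishes at the ends of the bins, is bounded by $\delta$, and is $8S\delta$-Lipschitz. Its increments are thus at most
$$8\delta\min\{1,S|t-t'|\}\le8|t-t'|^\alpha.$$
Hence (A.5), as a function of $x^d\in I_C$, has Hölder constant at most $228\lambda/\beta$. It equals $1/2$ at both ends of $I_C$. The constant on $[0,1]$ is therefore at most $456\lambda/\beta\le L$, which proves (S1).

At a generated context, (A.5) gives $m_f(x)=\frac12+\lambda\psi(t)Mp(s)$. So (S2) follows from (T4). At every other context, (1) holds by definition. Finally, $|\pi_f-\frac12|\le55Z\lambda\le1/4$ everywhere. ∎

### F. Proof of Lemma 5

We may reveal each patient's kind and position to the algorithm. Draw all entries $\theta_{f,k,q}$ independently. Each takes every value $b\in[B]$ with probability $1/(8K)$, and so is $0$ with probability at least $7/8$. Let $\mathrm E$ denote expectation under this prior, and let $\bar R$ be the prior average of the regret.

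If there are costly kinds and $\bar R>KS/\delta^2$, then $\bar R>N\delta$ and we are done. So we assume $\bar R\le KS/\delta^2$ whenever there are costly kinds.

*Step 1: a typical entry cannot be detected.*

Consider the patients with position in bin $k$ who are assigned to $f$. Let $W_{f,k,j}$ count those whose kind is the target $j$, and let $V_{f,k}$ count those whose kind lies in $\Sigma_{\sigma_f}$. By (T3), each patient of the latter sort causes regret at least $\lambda$. Hence
$$\sum_{f,k,j}W_{f,k,j}\le N,\qquad\lambda\sum_{f,k}\mathrm EV_{f,k}\le\bar R.$$

For $j=(q,b)$, let $\mathrm P^0_{f,k,j}$ and $\mathrm P^1_{f,k,j}$ be the laws of the history given $\theta_{f,k,q}=0$ and $\theta_{f,k,q}=b$, respectively. Every nonnegative function $Y$ of the history satisfies
$$\mathrm E^0_{f,k,j}Y\le\tfrac87\,\mathrm EY. \tag{A.6}$$

Two Bernoulli laws whose means lie in $[1/4,3/4]$ and differ by at most $2\lambda\delta$ have divergence at most $\frac{64}3\lambda^2\delta^2$. Condition on the other entries and apply the chain rule with (T3). Then average over those entries, using convexity of the divergence, and apply (A.6). This gives
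$$\mathrm{KL}(\mathrm P^0_{f,k,j}\,\|\,\mathrm P^1_{f,k,j})\le25\lambda^2\delta^2\,\mathrm E[W_{f,k,j}+V_{f,k}].$$
Since $\lambda\le10^{-3}$, the average of the right side over the $KSJ$ triples is at most
$$25\lambda^2\delta^2\Big(\frac N{KSJ}+\frac{\sum_{f,k}\mathrm EV_{f,k}}{KS}\Big)\le100\lambda^2+25\lambda\le\frac1{32}.$$
Let $\mathrm{TV}_{f,k,j}$ be the total variation distance between the two laws. By Pinsker's and Jensen's inequalities, its average is at most $1/8$.

*Step 2: the favored experts are missed.*

Fix $n$. With probability $w/4$, patient $n$ is of a target kind and has a position in the middle half of a bin. Condition on this event. The bin $k$ and the target $j$ are then uniform, and independent of the states and of the earlier history.

Call an expert *good* if its state in bin $k$ favors $j$. By (T2), good experts are more accurate than the others by $\lambda\gamma\delta$. A good expert exists with probability
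$$1-\Big(1-\frac1{8K}\Big)^K\ge1-e^{-1/8}\ge\frac{15}{128}.$$

Let $\xi_{f,k,j}\in[0,1]$ be the probability that the algorithm selects $f$, given $(k,j)$ and the earlier history. It is a function of that history, and $\sum_f\xi_{f,k,j}=1$. By (A.6), the probability that the selected expert is good, given $(k,j)$, is
$$\frac1{8K}\sum_f\mathrm E^1_{f,k,j}\xi_{f,k,j}\le\frac1{8K}\sum_f\Big(\frac87\mathrm E\xi_{f,k,j}+\mathrm{TV}_{f,k,j}\Big).$$
Its average over $(k,j)$ is at most $\frac1{7K}+\frac1{64}\le\frac1{14}+\frac1{64}$.

Since $\frac{15}{128}-\frac1{14}-\frac1{64}>\frac1{40}$, summing over $n$ gives
$$\bar R\ge\frac{w\gamma}{160}\,\lambda N\delta.$$
Some choice of states has regret at least $\bar R$. ∎

### G. Proof of Lemma 6

*Step 1: properties of the code.*

In this proof, $\mathrm E$ is the average over $\mathcal I$. Put $e_j:=\mathrm E[G_\theta(1+\chi_j)]$, which is the average of $G_\theta$ on $\{\chi_j=1\}$. We claim the following.

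- (a) $|G_\theta|\le\sqrt Q$, and changing one entry of $\theta$ changes $G_\theta$ by at most 2.
- (b) $e_j=\tau+1/2$ if $\theta$ favors $j$, and $e_j\le\tau$ otherwise.
- (c) If $Q\ge2$, then $\mathrm EG_\theta=0$, and $e_j=\tau=0$ whenever $\theta$ does not favor $j$.

For $Q=1$, these follow from the choice of the $\omega_j$ and from $2\gamma/B\le1/4$.

For $Q\ge2$, the inequality $\tan z\ge z$ on $[0,1]$ gives
$$\kappa\ge\cos^Q(Q^{-1/2})\ge\big(1-1/(2Q)\big)^Q\ge1/2.$$
This proves (a). For independent uniform signs $s_1,\dots,s_Q$, the variable $\sin(z\sum_qs_q)$ has mean zero, and its product with $s_1$ has mean $\sin z\cos^{Q-1}z$. So $\mathrm E[G_\theta\chi_j]=1/2$ for a favored target. For any other target, $\chi_j$ is independent of $G_\theta$. This proves (b) and (c).

*Step 2: the class averages.*

In both cases of the lemma, $a\sqrt Q\le1$. A code kind therefore has value 4 if $v=-\sigma$, and a value in $[1,3]$ if $v=\sigma$. Also $|p(\mathsf o)|\le2$, and $|p|\le4$ except at $\mathsf{lo}$ and $\mathsf{hi}$.

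- Each remainder contains $\mathsf{lo}$ but not $\mathsf{hi}$. The integral of $p$ over it is at most $-5+16/5$, so its average is negative.
- The integral over $U^c$ is at least $11-5-2/5$. Hence $\bar p(U^c)\in[5,55]$. This average does not depend on $(\sigma,\theta)$.
- Code kinds make up the fraction $1/Z$ of the mass of a code class. If their average in the class is $\mu$, the class has average $\mu/Z+3(1-1/Z)\in[1,4]$.
- Let $|\theta|$ be the number of nonzero entries of $\theta$. Then
$$\bar p(U)=\frac a2\Big(\frac{\mathrm EG_\theta}2+\frac{\gamma|\theta|}J-\frac\gamma B\Big).$$
This is $0$ for every state if $Q=1$, and at most $0$ if $Q\ge2$.
- The class $C_j$ has mass $w/2+w/J+1/5$. It contains both values of $v$ equally, so the terms $-\sigma v$ cancel. By the choice of $p(\mathsf o)$,
$$\nu(C_j)\,\bar p(C_j)=wa\Big(\frac{e_j-\tau}4+\frac\gamma J\,\mathrm I(\theta\text{ favors }j)\Big).$$
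Equation (3) says that $1/8+\gamma/J=5\gamma\nu(C_j)$. So $\bar p(C_j)=\gamma a/Z$ if $\theta$ favors $j$. Otherwise $\bar p(C_j)\le0$, with equality if $Q\ge2$.

*Step 3: condition (T4).*

We have $Mp(\mathsf{hi})=55$, and $Mp=\bar p(U^c)$ at $\mathsf o$, at $\mathsf{lo}$ and at the twins. At these kinds, neither $p$ nor $Mp$ depends on $(\sigma,\theta)$.

A target $j$ lies in $U$, in $C_j$ and in remainders. Thus $Mp(j)=(\gamma a/Z)\,\mathrm I(\theta\text{ favors }j)$. When $j$ is not favored, the maximum $0$ is attained by $U$ if $Q=1$, and by $C_j$ if $Q\ge2$. Hence $p(j)-ZMp(j)=y$.

At a code kind the maximum is attained by its code class, because its other classes have averages at most $1/4$. If $Q=1$, this gives $p-ZMp=-3(Z-1)$. Then (T4) holds at every kind with $\eta=0$.

If $Q\ge2$, it gives $ZMp(v,i)=3Z-\sigma v$. The profiles of sign $-v$ have the highest score and all have value 4, so $\Delta=\Gamma=0$ for them. A profile of sign $v$ has $Z\Gamma=2$ and $\Delta=2-aG_\theta(i)$. Therefore
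$$|\Delta-Z\Gamma|\le\delta\sqrt Q\le\eta\le\eta Z\Gamma.$$

*Step 4: the remaining conditions.*

Condition (T2) holds by construction. Condition (T3) holds with $\Sigma_\sigma:=\{(\sigma,i):i\in\mathcal I\}$, by (a) and the values found in Step 2.

For (T1), the slope of $p$ in $a$ is at most $1/4$ in absolute value outside the code kinds. Its average over the code kinds of any class lies in $[-1,1]$. This follows from (a) if $Q=1$, and from (b) and (c) if $Q\ge2$. The partitions separate all kinds, except twins with the same $v$ when $Q\ge2$, and these have equal values. The other parts of (T1) can be read from Table II.

Finally, a code class has mass $1/(20\ell)$ if $Q=1$, and $1/10$ if $Q\ge2$. The class $U$ has mass $2w$. Every other class has mass at least $1/5$. ∎

## References

[1] C. Tekin, O. Atan, and M. van der Schaar, "Discover the expert: Context-adaptive expert selection for medical diagnosis," *IEEE Trans. Emerging Topics in Computing*, vol. 3, no. 2, 2015.

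[2] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," in *Proc. COLT*, 2010.

[3] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Annals of Statistics*, vol. 41, no. 2, 2013.

[4] C. Tekin and M. van der Schaar, "RELEAF: An algorithm for learning and exploiting relevance," arXiv:1502.01418.

[5] E. Turgay, C. Bulucu, and C. Tekin, "Exploiting relevance for online decision-making in high-dimensions," arXiv:1907.00783.

[6] W. Ma and T. T. Cai, "Nonparametric bandits with single-index rewards: Optimality and adaptivity," arXiv:2512.24669.

[7] H. Flynn, J. Olkhovskaya, and P. Rognon-Vael, "Sparse nonparametric contextual bandits," arXiv:2503.16382.

[8] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, vol. 32, no. 1, 2002.

[9] B. Hao, T. Lattimore, and M. Wang, "High-dimensional sparse linear bandits," in *Proc. NeurIPS*, 2020.

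[10] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[11] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[12] J. Málek and D. Pražák, "Large time behavior via the method of ℓ-trajectories," *J. Differential Equations*, vol. 181, no. 2, 2002.

[13] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, no. 1, 1975.
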